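\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Online Actor--Critic Learning in Continuous Time:\\ Global Optimality, Regret, and the Exact Role of Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online actor--critic learning for drift-controlled diffusions along a single trajectory. Jia and Zhou (2022b) derived martingale orthogonality conditions that an optimal policy must satisfy, and proposed solving them by stochastic approximation. We prove that, for a suitable parameterization, finitely many of these conditions are \emph{sufficient for global optimality}, and that the online iteration earns the optimal reward rate. The reason is a monotonicity inequality that holds at every state, however inaccurate the actor and the critic are. If the optimal value function and policy are representable by a dictionary of $M$ candidates, the regret up to time $T$ is $O(\sqrt{T\log M})$, uniformly in the state dimension and the time step. No mixing, coverage or Bellman completeness is assumed, and no resets or exploration bonuses are used. For control-affine systems with strongly concave rewards, the same rate holds against the unregularized optimum. Finally, for two actions, we find the exact exponential order of the minimax learning time as a function of the accuracy and the temperature.
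\end{abstract}

\section{Introduction}

An actor--critic algorithm improves a policy by consulting a value function that is itself still being learned. Its usual analysis treats the actor as a noisy gradient ascent (Konda and Tsitsiklis, 2003). This view brings three requirements. The critic must be able to evaluate \emph{every} policy the actor visits. The state must mix, so that samples represent the current policy. And some further property, such as coverage of the state space, must exclude local optima. These requirements are hard to check in a nonlinear system of high dimension. It would be preferable to assume only that the function approximators can express the \emph{solution} of the control problem.

In continuous time, Wang et al.\ (2020) formulated reinforcement learning (RL) as a regularized relaxed control problem, and Jia and Zhou (2022a) characterized policy evaluation by a martingale property. Jia and Zhou (2022b) then showed that, at an optimal policy, the temporal-difference (TD) error is orthogonal to all processes of the form $\eta(\partial\log\pi+\zeta)$, where $\eta$ and $\zeta$ are test functions. Their online algorithms solve these equations in real time. The equations are only necessary conditions, and the choice of $\eta$ and $\zeta$ is left open. That paper also asks for regret bounds, and for the dependence of the performance on the temperature.

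Later work gives guarantees in other settings. Huang et al.\ (2024) bound the regret for a class of linear--quadratic problems, and Jia and Ouyang (2026) do so for bandits. Tang and Zhou (2024) analyze policy improvement and q-learning, while Ma et al.\ (2026) and Hernandez et al.\ (2026) study the convergence of other data-driven schemes. Two papers are closest to ours. Mou (2026) uses uniform ellipticity to obtain monotonicity in a Sobolev space, and hence oracle inequalities for offline discounted learning from independent trajectories of a fixed behavior policy. Blanchet et al.\ (2026) prove logarithmic episodic regret, uniformly in the time step, under stability and accuracy conditions that they verify for a model-based algorithm. None of these results covers online learning of a general nonlinear diffusion from one trajectory.

In discrete time, recent convergence results for single-loop actor--critic methods include Hamza and Chen (2026) and Zorba et al.\ (2026). Average-reward regret with general function approximation has been bounded in terms of an eluder-type coefficient (He et al., 2024). Some such condition is needed in general, since realizability alone can require a number of episodes exponential in the horizon (Krishnamurthy et al., 2016).

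This paper makes three contributions.

First, we prove a converse to the martingale conditions (Theorem \ref{thm:mono}). For any critic $J$ and actor $\pi$, the single test function $e^{\lambda(J^*-J)}\pi^*/\pi$ detects suboptimality, provided that $\lambda$ is large enough. This function involves the unknown solution $(J^*,\pi^*)$. However, if the product $e^{\lambda J}\pi$ is parameterized \emph{linearly}, it is a combination of the ordinary actor and critic gradients. The right choice of $\zeta$ is therefore $\lambda$ times the gradient of the critic.

Second, we show that the resulting algorithm has regret $O(\sqrt{T\log M})$ on one trajectory (Theorems \ref{thm:path} and \ref{thm:regret}). It makes one TD(0) update per observation, with one learning rate for the actor and the critic. The state process need not have a stationary law, and the critic need not represent the value of any suboptimal policy. When the reward is strongly concave in the action, no regularizer is needed (Theorem \ref{thm:affine}).

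Third, we determine the effect of the temperature $\gamma$ (Theorem \ref{thm:temp}). Let $S$ bound the oscillation of the value function, and let $\kappa$ bound the squared ratio of control to noise. For two actions, the minimax time needed to come within $\varepsilon$ of the optimal reward rate is
\[
\exp\Big\{(1+o(1))\max_{0\le m\le1}\frac{\kappa S m^2}{2(\varepsilon+\gamma I(m))}\Big\},
\]
as $\varepsilon\to0$ with $\gamma/\varepsilon$ fixed. Here $I(m)$ is the entropy lost by giving a random sign the mean $m$. The lower bound applies to every learning method, and our iteration attains the exponent.

Several of our tools are borrowed. The log-sum-exp combination of values, with its associated mixture of policies, is Todorov's (2009) composition rule. Our weight update has the form of Prod and Soft-Bayes (Cesa-Bianchi et al., 2007; Orseau et al., 2017). Exponential test functions are classical for equations with quadratic gradient terms (Kobylanski, 2000), and trajectory-wise analysis of TD learning goes back to Schapire and Warmuth (1996). We also use the variational formula of Donsker and Varadhan (1975) and the gradient estimator of Flaxman et al.\ (2005). The lower bound uses the familiar device of one rewarding location among exponentially many.

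Section \ref{sec:setup} formulates the problem. Section \ref{sec:theory} presents the inequality, the algorithm and its regret. Section \ref{sec:affine} treats unregularized tasks, and Section \ref{sec:temp} the temperature. Section \ref{sec:concl} concludes. The appendices contain a comparison with discrete time and all the proofs.

\section{Problem Formulation and Preliminaries}\label{sec:setup}

The state follows
\begin{equation}\label{eq:sde}
\dd X(t)=b(X(t))\,\dd t+\sigma(X(t))\big[g(X(t),a(t))\,\dd t+\dd W(t)\big].
\end{equation}
Here $b,\sigma$ are Lipschitz, $g$ is bounded and measurable, and all three are unknown. We use the weak formulation, in which $g$ enters through Girsanov's theorem. The matrix $\sigma$ may be degenerate, as long as the control acts in directions that are also noisy.

As in Jia et al.\ (2025), actions are sampled at the times $k\Delta$, with $\Delta\le1$, and held constant in between. At step $k$ the agent observes $X_k=X(k\Delta)$, draws $a_k$ from a density $\pi_k$, and receives the reward $r_k\Delta$. The action set may be finite or continuous. The coefficients during a step may depend on the preceding history. The state may also contain an observed label that is redrawn independently at each step.

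Let $\E_k^a$ be the expectation given the history up to step $k$ and $a_k=a$. Put $\E_k^\pi=\int\E_k^a\,\pi(a)\dd a$ and $\E_k=\E_k^{\pi_k}$, and let $P_k^\pi$ be the law of $X_{k+1}$ under $\E_k^\pi$. We write $\dd_kf=f(X_{k+1})-f(X_k)$. Conditions involving these objects must hold at every step and for every history.

The regularized reward is $\tilde r_k=r_k+p(a_k,\pi_k)$, where $p$ is known. Entropy regularization at temperature $\gamma$ corresponds to $p(a,\pi)=-\gamma\log\pi(a)$. Define
\[
D(\pi'\|\pi)=\int[p(a,\pi)-p(a,\pi')]\,\pi'(a)\,\dd a ,
\]
which equals $\gamma\KL(\pi'\|\pi)$ for the entropy.

\begin{assumption}\label{as:steer}
There are a convex set $\Pi$ of action densities and a constant $\lambda\ge1$ such that
$\KL(P_k^{\pi'}\|P_k^\pi)\le\lambda\Delta\,D(\pi'\|\pi)$ for all $\pi,\pi'\in\Pi$.
\end{assumption}

This is a strong data-processing inequality in the sense of Ahlswede and G\'acs (1976). For \eqref{eq:sde} it holds automatically.

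\begin{lemma}\label{lem:sdpi}
Suppose that $|g|^2\le\kappa$ and $4\kappa\Delta<1$. Put $\kappa_\Delta=\kappa e^{4\kappa\Delta}/(1-2\sqrt{\kappa\Delta})^2$. Then
\[
\KL(P_k^{\pi'}\|P_k^\pi)\le2\kappa_\Delta\Delta\,\mathrm{TV}(\pi',\pi)^2 .
\]
In particular, the entropy satisfies Assumption \ref{as:steer} with $\lambda=\max\{1,\kappa_\Delta/\gamma\}$.
\end{lemma}

The agent has a \emph{dictionary} of pairs $(J_i,\pi_i)$, $i=1,\dots,M$. Each consists of a candidate relative value function $J_i(x)$ and a candidate policy $\pi_i(a|x)$.

\begin{assumption}\label{as:dict}
There are constants $S>0$ and $G,K\ge1$ such that, for all $i,j,x,a$:
\begin{enumerate}
\item[(i)] $0\le J_i\le S$, and $\E_k^ae^{s\,\dd_kJ_i}\le\exp\{(|s|G+s^2G^2/2)\Delta\}$ for all real $s$;
\item[(ii)] $\pi_i(\cdot|x)\in\Pi$, $\pi_i(a|x)\le K\pi_j(a|x)$, and $|r_k|+|p(a,\pi)|\le G$ for $\pi\in\Pi$.
\end{enumerate}
\end{assumption}

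Let $\mathcal L^a$ be the generator of \eqref{eq:sde}. By It\^o's formula, the exponential bound in (i) holds whenever $|\mathcal L^aJ_i|\le G$ and $|\sigma^\top\nabla J_i|\le G$.

\begin{definition}\label{def:opt}
A pair $(J^*,\pi^*)$ \emph{guarantees} the rate $v$ if, with $\pi^*=\pi^*(\cdot|X_k)$,
\begin{equation}\label{eq:sub}
\E_k^{\pi^*}\big[\dd_kJ^*+(r_k+p(a_k,\pi^*)-v)\Delta\big]\ge0 .
\end{equation}
It is \emph{$\omega$-optimal}, for $\omega\ge0$, if in addition
\begin{equation}\label{eq:super}
\E_k^{\pi}\big[\dd_kJ^*+(r_k+p(a_k,\pi)-v-\omega)\Delta\big]\le0\quad\text{for all }\pi\in\Pi .
\end{equation}
\end{definition}

Let $0\le J^*\le S$ and $T=n\Delta$. Summing these inequalities shows that $\pi^*$ earns at least $vT-S$, and that no strategy with values in $\Pi$ earns more than $(v+\omega)T+S$. We therefore define
\[
\Reg(T)=\E\sum_{k<n}(v-\tilde r_k)\Delta .
\]
In Sections \ref{sec:theory} and \ref{sec:affine} rewards are bounded by $G$, so we only consider $|v|\le G$.

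A solution of the sampled Bellman equation is $0$-optimal. Suppose instead that $r_k=r(X_k,a_k)$ and that $J^*$ solves the exploratory Hamilton--Jacobi--Bellman (HJB) equation
\begin{equation}\label{eq:hjb}
\sup_\pi\int[\mathcal L^aJ^*(x)+r(x,a)+p(a,\pi)]\,\pi(a)\,\dd a=v^*,
\end{equation}
with maximizer $\pi^*$. If the coefficients are bounded and $\mathcal L^aJ^*$ is Lipschitz, uniformly in $a$, then $\E_k^a\dd_kJ^*=\mathcal L^aJ^*(X_k)\Delta+O(\Delta^{3/2})$. The pair is then $\omega$-optimal with $\omega=O(\sqrt\Delta)$ and $v=v^*-\omega/2$.

\section{Theoretical Foundation of Global Online Learning}\label{sec:theory}

\subsection{A Converse to the Martingale Conditions}

For a critic $J$, an actor $\pi$ and an estimate $V$ of the reward rate, the TD error is
\[
\delta_k=\dd_kJ+\big(r_k+p(a_k,\pi(\cdot|X_k))-V\big)\Delta .
\]
Compare $(J,\pi)$ with a pair $(J^*,\pi^*)$ that guarantees $v$, and set
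\begin{equation}\label{eq:test}
u(x)=e^{\lambda(J^*(x)-J(x))},\qquad \rho_k^*=u(X_k)\frac{\pi^*(a_k|X_k)}{\pi(a_k|X_k)} .
\end{equation}

We first explain this choice informally, in the limit $\Delta\to0$. Let $z=\sigma^\top\nabla(J^*-J)$ be the error of the critic, and $w=\int g\,(\pi^*-\pi)\,\dd a$ the error of the actor. By It\^o's formula, the drift of $\rho^*\delta+\lambda^{-1}\dd u$ is at least
\[
u\Big[v-V+D(\pi^*\|\pi)-w\cdot z+\frac\lambda2|z|^2\Big].
\]
The term $w\cdot z$ describes an inaccurate critic misleading the actor. It is absorbed by its two neighbors as soon as $D(\pi^*\|\pi)\ge|w|^2/(2\lambda)$, which is the limiting form of Assumption \ref{as:steer}. The conclusion holds exactly at every time step.

\begin{theorem}\label{thm:mono}
Let Assumption \ref{as:steer} hold, and let $(J^*,\pi^*)$ guarantee $v$. Let $J,J^*$ be bounded, and let $\pi,\pi^*$ take values in $\Pi$ with $\pi^*\ll\pi$. Then, for every $V$,
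\begin{equation}\label{eq:mono}
\E_k^{\pi}\big[\rho_k^*\delta_k+\lambda^{-1}\dd_ku\big]\ge u(X_k)\,(v-V)\Delta .
\end{equation}
\end{theorem}

The term $\dd_ku$ telescopes along any trajectory. This is why the distribution of the state plays no role in what follows.

\subsection{The Actor--Critic Algorithm}

For $\theta$ in the probability simplex of $\mathbb R^M$, define
\begin{equation}\label{eq:param}
J^\theta(x)=\frac1\lambda\log\sum_i\theta_ie^{\lambda J_i(x)},\qquad
q_i^\theta(x)=\theta_ie^{\lambda(J_i(x)-J^\theta(x))},\qquad
\pi^\theta(a|x)=\sum_iq_i^\theta(x)\pi_i(a|x).
\end{equation}
The weights $q_i^\theta(x)$ sum to one, $0\le J^\theta\le S$, and the vertices of the simplex give back the dictionary. The product $e^{\lambda J^\theta}\pi^\theta$ is linear in $\theta$. Put
\begin{equation}\label{eq:rho}
\rho_{k,i}=\frac{\partial}{\partial\theta_i}\big[\log\pi^\theta(a_k|X_k)+\lambda J^\theta(X_k)\big]
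=\frac{e^{\lambda J_i(X_k)}\pi_i(a_k|X_k)}{\sum_j\theta_je^{\lambda J_j(X_k)}\pi_j(a_k|X_k)} .
\end{equation}
If $(J^*,\pi^*)=(J^{\theta^*},\pi^{\theta^*})$, the test function in \eqref{eq:test} is $\rho_k^*=\sum_i\theta_i^*\rho_{k,i}$.

It follows that the orthogonality conditions have no spurious solutions. Suppose that the process is stationary under $\pi^\theta$, and that
\[
\E\,\delta_k=0,\qquad \E[\rho_{k,i}\delta_k]=0,\quad i=1,\dots,M .
\]
The first equation says that $V$ is the average regularized reward of $\pi^\theta$. The others, combined with \eqref{eq:mono}, give $V\ge v$ for \emph{every} rate $v$ guaranteed by a member of the family.

The corresponding stochastic approximation is as follows.

\medskip
\noindent\textbf{Algorithm 1 (online actor--critic).} Start from uniform weights $\theta_0$. At each step $k$:
\begin{enumerate}
\item Draw $a_k\sim\pi^{\theta_k}(\cdot|X_k)$, and observe $r_k$ and $X_{k+1}$.
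\item Compute $\delta_k=\dd_kJ^{\theta_k}+(\tilde r_k-V_k)\Delta$, and compute \eqref{eq:rho} at $\theta=\theta_k$.
\item Update $\theta_{k+1,i}=\theta_{k,i}\big[1+\alpha(\rho_{k,i}-1)\delta_k\big]$ for each $i$.
\end{enumerate}

Step 3 is the online update of Jia and Zhou (2022b, Section 4), with a parameter shared by the actor and the critic and with the test functions
\[
\eta=\operatorname{diag}(\theta)-\theta\theta^\top,\qquad\zeta=\lambda\,\partial_\theta J^\theta .
\]
We omit their term involving the derivative of the regularizer, which has conditional mean zero for the entropy. Rules for $V_k$ are given below.

\subsection{Regret}

Write $L=1+\log M$ and $U=Ke^{\lambda S}$.

\begin{theorem}\label{thm:path}
Let Assumptions \ref{as:steer} and \ref{as:dict} hold, and let $(J^{\theta^*},\pi^{\theta^*})$ guarantee $v$. There is a constant $c$, depending only on an upper bound for $\lambda^2G^2\Delta$, with the following property. Let $0<\varepsilon\le1/(1+S)$ and $\alpha=\varepsilon/(cG^2U)$. Run Algorithm 1 with any $V_k\in[-2G,2G]$ chosen before $a_k$. Then $\theta_k$ stays in the simplex. With $u_k=e^{\lambda(J^{\theta^*}-J^{\theta_k})(X_k)}$, the sums
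\[
A_n=\sum_{k<n}\big[V_k-\varepsilon-\tilde r_k+u_k(v-\varepsilon-V_k)\big]\Delta
\]
satisfy
\[
\E A_n\le\frac L\alpha,\qquad\p\Big(\exists n:\ A_n\ge\frac{L+x}\alpha\Big)\le e^{-x}\quad(x>0).
\]
\end{theorem}

If $v$ is known, the choice $V_k=v-\varepsilon$ gives $\Reg(T)\le2\varepsilon T+cG^2UL/\varepsilon$. For large $T$ this is of order $G\sqrt{ULT}$. If $v$ is unknown, it suffices to let $V_k$ track the rewards received:
\begin{equation}\label{eq:V}
V_0=0,\qquad V_{k+1}=V_k+\frac{B}{k+B}(\tilde r_k-V_k),\qquad B=2e^{\lambda S}.
\end{equation}
Here the reward error replaces the full TD error used by Jia and Zhou (2022b).

\begin{theorem}\label{thm:regret}
Let Assumptions \ref{as:steer} and \ref{as:dict} hold, and let some $(J^{\theta^*},\pi^{\theta^*})$ be $\omega$-optimal. Take $\varepsilon=\min\{1/(1+S),\sqrt{L/T}\}$, and $\alpha$ as in Theorem \ref{thm:path}. Then Algorithm 1 with \eqref{eq:V} satisfies
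\[
\Reg(T)\le C\big(\sqrt{T(1+\log M)}+\omega T\big),
\]
where $C$ depends only on $\lambda,S,G,K$.
\end{theorem}

The theorem also covers episodic tasks with horizon $H\in\Delta\mathbb N$, a fixed initial state $x_0$ and no terminal reward. Include time in the state, and take candidates with $J_i(H,\cdot)=0$. The function $J_i(t,x)-(1-t/H)J_i(0,x_0)$ vanishes at both ends of an episode, so it does not jump at a restart. After a shift into $[0,S]$, these functions form a dictionary for the concatenated episodes. When $\omega=0$, the regret over $N$ episodes is thus at most $C\sqrt{NHL}$.

Optimality of the comparator can be dropped altogether by lowering $V$ gradually. In phase $j=0,1,\dots$, reset the weights to uniform and run Algorithm 1 with $V_k=\max\{G-j\varepsilon,-2G\}$. End the phase when its sum of $(V_k-\varepsilon-\tilde r_k)\Delta$ reaches $(L+\log(2G/\varepsilon))/\alpha$. The environment is never reset.

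\begin{corollary}\label{cor:agn}
Under the hypotheses of Theorem \ref{thm:path}, the phased algorithm satisfies, for every $T$,
\[
\Reg(T)\le4\varepsilon T+c'G^3U\varepsilon^{-2}\big(L+\log(2G/\varepsilon)\big),
\]
where $c'$ depends only on $c$.
\end{corollary}

The agent thus competes with the best rate guaranteed by any member of the family, even if the coefficients of \eqref{eq:sde} are changed adversarially from step to step.

\section{Extension to Unregularized Control-Affine Tasks}\label{sec:affine}

Curvature of the reward can take the place of the regularizer. In this section $p=0$, and the actions lie in the ball $\{a\in\mathbb R^{n_a}:|a|\le2\}$.

\begin{assumption}\label{as:affine}
We have $g(x,a)=g(x)a$ with $\|g(x)\|\le G$. The reward $r_k=r(X_k,a_k)$ satisfies $|r|,|\nabla_ar|\le G$ and $-G\,\mathrm{Id}\preceq\nabla_a^2r\preceq-c_r\mathrm{Id}$ for some $c_r>0$. The dictionary consists of functions $J_i$ satisfying Assumption \ref{as:dict}(i) and deterministic feedbacks $\mu_i$ with $|\mu_i|\le1$.
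\end{assumption}

Take $\lambda=\max\{1,4G^2/c_r\}$. Define $J^\theta$ and $q_i^\theta$ by \eqref{eq:param}, and put $\mu^\theta=\sum_iq_i^\theta\mu_i$. In Algorithm 1 we now use
\begin{equation}\label{eq:dither}
a_k=\mu^{\theta_k}+se_k,\qquad
\rho_{k,i}=e^{\lambda(J_i-J^{\theta_k})}\Big[1+\frac{n_a}s\,e_k\cdot(\mu_i-\mu^{\theta_k})\Big].
\end{equation}
The functions are evaluated at $X_k$, and the $e_k$ are independent and uniform on the unit sphere.

\begin{theorem}\label{thm:affine}
Let Assumption \ref{as:affine} hold. Suppose that one pair $(J^*,\mu^*)$ in the dictionary is $\omega$-optimal, with \eqref{eq:super} holding for every deterministic action. There are $\Delta_0,C_0,C>0$, depending only on $S,G,c_r,n_a$, such that the following holds for $\Delta\le\Delta_0$. With $\varepsilon$ as in Theorem \ref{thm:regret}, $s=\sqrt\varepsilon$ and $\alpha=\varepsilon/C_0$, Algorithm 1 with \eqref{eq:V} and \eqref{eq:dither} satisfies
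\[
\Reg(T)\le C\big(\sqrt{T(1+\log M)}+\omega T\big).
\]
\end{theorem}

The benchmark here is a controller that knows the model and never randomizes. The bound therefore includes the cost of exploration.

\section{Application: Temperature and Learning Time}\label{sec:temp}

For the entropy, our bounds contain the factor $e^{\lambda S}\approx e^{\kappa S/\gamma}$. We now show that this factor belongs to the problem, and we find the exact exponent.

Let the actions be $\pm1$. An action law with mean $m$ has entropy $\log2-I(m)$, where
\[
I(m)=\tfrac12\big[(1+m)\log(1+m)+(1-m)\log(1-m)\big].
\]
Fix $\kappa,S>0$ and $\tau\ge0$. For each small $\varepsilon$, set $\gamma=\tau\varepsilon$ and fix a time step $\Delta\le\varepsilon^2$. An \emph{instance} consists of:
\begin{itemize}
\item an environment \eqref{eq:sde} of any dimension, with $|g|^2\le\kappa$ and $|r_k|\le1$;
\item a dictionary with $\log M\le\varepsilon^{-2}$ and arbitrary policies, satisfying Assumption \ref{as:dict}(i) with $G=1$;
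\item a rate $v$ guaranteed by one of its pairs under entropy regularization at temperature $\gamma$.
\end{itemize}
The agent knows the dictionary and the constants $\kappa,S,\tau,\varepsilon,\Delta$. The \emph{learning time} $T_\varepsilon$ is the least positive $T\in\Delta\mathbb N$ for which some agent has $\Reg(T)\le\varepsilon T$ in every instance.

\begin{theorem}\label{thm:temp}
We have
\[
\lim_{\varepsilon\to0}\varepsilon\log T_\varepsilon=S\Lambda(\tau),\qquad
\Lambda(\tau)=\max_{0\le m\le1}\frac{\kappa m^2}{2(1+\tau I(m))}.
\]
The limit is unchanged if the dynamics are known and the dictionary is required to contain an exact solution of the HJB equation \eqref{eq:hjb}. It is attained by the phased algorithm of Corollary \ref{cor:agn} with a suitable regularizer.
\end{theorem}

At zero temperature, $\Lambda(0)=\kappa/2$. This is the Shannon capacity per unit time of the channel $g\,\dd t+\dd W$ under the constraint $|g|^2\le\kappa$. Hence
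\[
\log T_\varepsilon\sim\frac{\text{capacity}\times\text{oscillation of the value function}}{\varepsilon}.
\]
In particular, without regularization or curvature, no dimension-free regret bound of the form $CT^{1-\beta}L^{\beta'}$ with $\beta>0$ is possible.

At the other end, $\tau\Lambda(\tau)\to\kappa$ as $\tau\to\infty$. For accuracies much finer than the temperature, the exponent therefore approaches $\kappa S/\gamma$. This is an Arrhenius law, and it shows that the exponent in $U$ cannot be reduced in Corollary \ref{cor:agn}. Informally, steering the state costs at least $\gamma/\kappa$ per nat. A prize of size $S$ then justifies a journey to one of $e^{\kappa S/\gamma}$ places, and the learner may have to try them all.

\section{Conclusion}\label{sec:concl}

With the gradient of the critic as a test function and a linear parameterization of $e^{\lambda J}\pi$, the martingale conditions characterize global optimality. Their online solution has square-root regret under realizability and boundedness alone. The temperature enters through the ratio between the cost of an action and the information it sends to the state.

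Three limitations remain. The control does not enter the volatility, so the two numerical examples of Jia and Zhou (2022b) are not covered. The value functions are bounded. Finally, each update takes time proportional to $M$, although the regret depends only on $\log M$. We make no claim for arbitrary neural parameterizations, and an efficient implementation for very large dictionaries is open.

\appendix
\section*{Appendix A. Connections with Discrete Time}

For any Markov decision process, ordinary data processing gives Assumption \ref{as:steer} for the entropy with $\lambda=\max\{1,1/(\gamma\Delta)\}$. When $\Delta=1$, the exponential bound in Assumption \ref{as:dict}(i) holds as soon as $G\ge S$. The proofs for Section \ref{sec:theory} use only these two assumptions, so its results apply to entropy-regularized decision processes on general state spaces.

For $\lambda=1/(\gamma\Delta)$, the vector \eqref{eq:rho} is proportional to the gradient of the soft Q-function $J+\gamma\Delta\log\pi$. This recovers the equivalence between policy gradient and soft Q-learning of Schulman et al.\ (2017). But that value of $\lambda$ diverges as $\Delta\to0$. Lemma \ref{lem:sdpi} shows that, for a diffusion, the bounded value $\kappa_\Delta/\gamma$ is enough.

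\section*{Appendix B. Proofs of Statements}

We use the following consequence of the Donsker--Varadhan formula. For probability measures $P',P$ and bounded $f$,
\begin{equation}\label{eq:dv}
\int f\,\dd P'\le\KL(P'\|P)+\log\int e^f\dd P\le\KL(P'\|P)+\int(e^f-1)\,\dd P .
\end{equation}

\subsection*{Proof of Lemma \ref{lem:sdpi}}

Let $Q^a$ be the Girsanov measure for one step under the action $a$. Fix $a,a',a''$, and let $Z,Z'$ be the density processes of $Q^a,Q^{a'}$ with respect to $Q^{a''}$. Under $Q^{a''}$ we have $\dd Z=Zh\cdot\dd W$ and $\dd Z'=Z'h'\cdot\dd W$, where $|h|,|h'|,|h-h'|\le2\sqrt\kappa$. Thus $\|Z_t\|_2\le e^{2\kappa\Delta}$ and
\[
\dd(Z-Z')=[Z(h-h')+(Z-Z')h']\cdot\dd W .
\]
Since $\|Z_t-Z_t'\|_2$ is nondecreasing, It\^o's isometry gives
\[
\|Z_\Delta-Z_\Delta'\|_2\le2\sqrt{\kappa\Delta}\,\big(e^{2\kappa\Delta}+\|Z_\Delta-Z_\Delta'\|_2\big).
\]
Hence $\int(\dd Q^a-\dd Q^{a'})^2/\dd Q^{a''}\le4\kappa_\Delta\Delta$. By joint convexity of $x^2/y$, the same bound holds when $a,a',a''$ are replaced by arbitrary mixtures.

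Write $\pi'-\pi=\mathrm{TV}(\pi',\pi)(\nu-\nu')$ with probability densities $\nu,\nu'$. Taylor's formula yields
\[
\KL(Q^{\pi'}\|Q^\pi)=\int_0^1(1-s)\int\frac{(\dd Q^{\pi'}-\dd Q^\pi)^2}{\dd Q^{(1-s)\pi+s\pi'}}\,\dd s\le2\kappa_\Delta\Delta\,\mathrm{TV}(\pi',\pi)^2 .
\]
Data processing transfers the bound to $X_{k+1}$. The last assertion is Pinsker's inequality. \qed

\subsection*{Proof of Theorem \ref{thm:mono}}

Put $f=\lambda\,\dd_k(J^*-J)$, so that $\dd_ku=u(X_k)(e^f-1)$. By \eqref{eq:sub} and the definition of $D$,
\[
\E_k^{\pi^*}\delta_k\ge(v-V)\Delta+D(\pi^*\|\pi)\Delta-\lambda^{-1}\E_k^{\pi^*}f .
\]
By \eqref{eq:dv} and Assumption \ref{as:steer}, $\E_k^{\pi^*}f\le\lambda\Delta D(\pi^*\|\pi)+\E_k^\pi(e^f-1)$. Substitute this bound and multiply by $u(X_k)$. The result follows because $\E_k^\pi[\rho_k^*\delta_k]=u(X_k)\E_k^{\pi^*}\delta_k$. \qed

\subsection*{Proof of Theorem \ref{thm:path}}

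Let $\vartheta=\lambda^2G^2\Delta$. The symbol $c_1$ denotes constants that depend only on an upper bound for $\vartheta$, and $c$ is taken large relative to them. Fix $k$ and drop it from the notation. We have $0\le\rho_i\le U$, $u\le U$, $\E_k\rho^*=u$ and $|\delta|\le S+3G\Delta\le c_1(1+S)$. The choice of $\alpha$ therefore ensures
\begin{equation}\label{eq:small}
\alpha(1+S)U\le1,\qquad|\alpha(\rho_i-1)\delta|\le\alpha U|\delta|\le\tfrac12 .
\end{equation}
Since $\sum_i\theta_i\rho_i=1$, the weights stay positive and sum to one.

\emph{Step 1: moments.} For any $\theta$, we have $e^{\lambda\dd_kJ^\theta}=\sum_iq_i^\theta(X_k)e^{\lambda\dd_kJ_i}$. Convexity of $y\mapsto y^{\pm8}$ and Assumption \ref{as:dict}(i) give $\E_k^ae^{\pm8\lambda\dd_kJ^\theta}\le e^{40\vartheta}$.

Let $f$ be a sum of at most four terms $\pm\lambda\dd_kJ^\theta$, possibly with different $\theta$. Jensen's inequality gives $\E_k^ae^{\pm2f}\le e^{40\vartheta}$. Both $f^2$ and $(e^f-1)^2$ are at most $e^{2f}+e^{-2f}-2$. Hence
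\begin{equation}\label{eq:mom1}
|\E_k^af|+\E_k^af^2+\E_k^a(e^f-1)^2\le c_1\lambda^2G^2\Delta .
\end{equation}
Writing $\delta e^f=\delta+\delta(e^f-1)$ and using the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:mom2}
\E_k^a\delta^2\le c_1G^2\Delta,\qquad|\E_k^a[\delta e^f]|\le c_1\lambda G^2\Delta .
\end{equation}

\emph{Step 2: a potential.} Define
\begin{align*}
\Phi_k&=\alpha^{-1}\KL(\theta^*\|\theta_k)-\lambda^{-1}u_k-J^{\theta_k}(X_k),\\
Y&=\Phi_{k+1}-\Phi_k+[V-\tilde r+u(v-V)]\Delta .
\end{align*}
With $\theta=\theta_k$, put $q_i=q_i^\theta(X_k)$, $q_i'=q_i^\theta(X_{k+1})$ and $u'=e^{\lambda(J^{\theta^*}-J^\theta)(X_{k+1})}$. The update multiplies $e^{\lambda J^\theta(X_{k+1})}$ by $1+y$, where
\[
y=\alpha\delta\sum_iq_i'(\rho_i-1),\qquad|y|\le\alpha U|\delta|\le\min\{\tfrac12,|\delta|\}.
\]
Let $\ell(z)=z-\log(1+z)$, so that $0\le\ell(z)\le z^2$ for $|z|\le\frac12$. Direct substitution gives $Y=Y_1+Y_2+Y_3$, where
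\begin{equation}\label{eq:decomp}
\begin{aligned}
Y_1&=-\rho^*\delta-\lambda^{-1}(u'-u)+u(v-V)\Delta,\\
Y_2&=\alpha^{-1}\sum_i\theta_i^*\,\ell\big(\alpha(\rho_i-1)\delta\big),\\
Y_3&=\lambda^{-1}\Big[\frac{u'y}{1+y}-\log(1+y)\Big]\le\lambda^{-1}\big[(u'-1)y+y^2\big].
\end{aligned}
\end{equation}

\emph{Step 3: the drift.} Put $\Gamma=G^2U(1+u)\Delta$. Theorem \ref{thm:mono} gives $\E_kY_1\le0$. Next, $Y_2\le\alpha(U\rho^*+1)\delta^2$, so $\E_kY_2\le c_1\alpha\Gamma$. For $Y_3$, note that
\[
q_i'=q_i\,e^{\lambda\dd_k(J_i-J^\theta)},\qquad u'q_i'=uq_i\,e^{\lambda\dd_k(J^{\theta^*}+J_i-2J^\theta)} .
\]
By \eqref{eq:mom2}, the functions $h_i(a)=\E_k^a[\delta(u'-1)q_i']$ satisfy
\begin{equation}\label{eq:h}
|h_i(a)|\le c_1\lambda G^2(1+u)q_i\Delta .
\end{equation}
Hence $\E_k[(u'-1)y]=\alpha\sum_i\E_k[(\rho_i-1)h_i(a_k)]\le c_1\lambda\alpha\Gamma$. Also $\E_ky^2\le c_1\alpha^2U^2G^2\Delta\le c_1\alpha\Gamma$. Altogether, $\E_kY\le c_1\alpha\Gamma$.

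\emph{Step 4: the fluctuations.} We have
\[
0\le Y_2\le(\rho^*+1)|\delta|,\qquad|Y_3|\le2\lambda^{-1}(u'+1)|y|\le2(u+1)|\delta|+\lambda^{-1}|u'-u| .
\]
By \eqref{eq:mom1}, $\lambda^{-2}\E_k(u'-u)^2\le c_1u^2G^2\Delta$. Together with \eqref{eq:mom2} and $\E_k(\rho^*)^2\le Uu$, this gives $\E_kY^2\le c_1\Gamma$. The same bounds give $|Y|\le c_1(1+S)U$, so $|\alpha Y|\le1$. Since $e^z\le1+z+z^2$ on $[-1,1]$,
\[
\E_ke^{\alpha Y}\le1+c_1\alpha^2\Gamma\le\exp\{\alpha\varepsilon(1+u)\Delta\}.
\]
Thus $\exp\{\alpha(\Phi_n-\Phi_0+A_n)\}$ is a supermartingale. By \eqref{eq:small},
\[
\Phi_0-\Phi_n\le\alpha^{-1}\log M+U+S\le L/\alpha .
\]
Jensen's inequality and Ville's maximal inequality give the two claims. \qed

\subsection*{Proof of Theorem \ref{thm:regret}}

Put $\mathcal E=\sqrt{LT}+\omega T$ and $J^*=J^{\theta^*}$. If $T<(1+S)^2L$, the trivial bound $2GT$ suffices. So assume $\varepsilon=\sqrt{L/T}$. Then $\varepsilon T+L/\alpha\le C\mathcal E$.

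\emph{Step 1: $V_j$ rarely exceeds $v$ by much.} For $j\ge1$, \eqref{eq:V} gives $V_j=\sum_{k<j}w_k\tilde r_k$ with nonnegative weights summing to one. In particular $|V_j|\le G$. The weights increase, since $w_{k+1}/w_k=(k+B)/(k+1)$, and the largest is at most $B/j$.

Let $N_k$ be $\dd_kJ^*+\tilde r_k\Delta$ minus its conditional mean. Then $\E N_k^2\le C\Delta$ by \eqref{eq:mom1}. By \eqref{eq:super},
\[
(\tilde r_k-v-\omega)\Delta\le N_k-\dd_kJ^* .
\]
Summation by parts gives $|\sum_kw_k\dd_kJ^*|\le SB/j$, and orthogonality gives $\E(\sum_kw_kN_k)^2\le CB\Delta/j$. Therefore
\[
\E(V_j-v-\omega)^+\le C/\sqrt{j\Delta},
\]
where for $j\Delta<1$ we use $V_j-v\le2G$. Writing $F_k=v-\varepsilon-V_k$, we conclude that
\begin{equation}\label{eq:neg}
\E\sum_{k<n}F_k^-\Delta+T\,\E F_n^-\le C\mathcal E .
\end{equation}

\emph{Step 2: $V_j$ cannot stay far below $v$.} Put $R_1=\E\sum_{k<n}(V_k-\tilde r_k)\Delta$ and $R_2=\E\sum_{k<n}F_k^+\Delta$. Since $2/B\le u_k\le B/2$, Theorem \ref{thm:path} and \eqref{eq:neg} give
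\begin{equation}\label{eq:R}
R_1+2R_2/B\le C\mathcal E .
\end{equation}
By \eqref{eq:V}, $\tilde r_k-V_k=(1+k/B)(F_k-F_{k+1})$. Hence
\[
\sum_{k<n}(\tilde r_k-V_k)=F_0+\frac1B\sum_{k=1}^{n-1}F_k-\Big(1+\frac{n-1}B\Big)F_n ,
\]
and \eqref{eq:neg} gives $-R_1\le R_2/B+C\mathcal E$. Adding this to \eqref{eq:R} yields $R_2\le C\mathcal E$, while \eqref{eq:R} alone yields $R_1\le C\mathcal E$. Finally, $\Reg(T)\le R_1+R_2+\varepsilon T$. \qed

\subsection*{Proof of Corollary \ref{cor:agn}}

Let $H_0$ be the threshold that ends a phase, and let $j^*$ be the first phase whose level is at most $v-\varepsilon$. There are at most $5G/\varepsilon$ phases up to and including $j^*$, and all their levels exceed $v-2\varepsilon$.

In phase $j^*$ the terms $u_k(v-\varepsilon-V_k)$ are nonnegative. Apply Theorem \ref{thm:path} conditionally on the start of that phase: it ends with probability at most $\varepsilon/(2G)$. On that event the shortfall $\sum_{k<n}(v-\tilde r_k)\Delta$ is at most $2GT$. Otherwise each phase contributes at most $H_0+2G$ to $\sum_k(V_k-\varepsilon-\tilde r_k)\Delta$, so the shortfall is at most $3\varepsilon T+5G(H_0+2G)/\varepsilon$. Taking expectations proves the claim. \qed

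\subsection*{Proof of Theorem \ref{thm:affine}}

Until $C_0$ is fixed, the constants $C$ do not depend on it. We still have $\sum_i\theta_i\rho_i=1$, and now $|\rho_i|\le C/s$. For large $C_0$, therefore, $|\alpha(\rho_i-1)\delta|\le\frac12$. The relations \eqref{eq:mom1}--\eqref{eq:h} remain valid, with $\theta^*$ the vertex of the optimal pair. We show that $\E_kY\le C\varepsilon\Delta$.

Let $\mathcal N=\int g(X(t))^\top\dd W(t)$ over the step. For a bounded function $\varphi$ of $X_{k+1}$, differentiating Girsanov's density gives
\[
\nabla_a\E_k^a\varphi=\E_k^a[\varphi\mathcal N],\qquad\nabla_a^2\E_k^a\varphi=\E_k^a[\varphi(\mathcal N\mathcal N^\top-\langle\mathcal N\rangle)] .
\]
Consequently
\begin{equation}\label{eq:diff}
|\nabla_a\E_k^a\varphi|\le C(\Delta\,\E_k^a\varphi^2)^{1/2},\qquad\|\nabla_a^2\E_k^a\varphi\|\le C\Delta(\E_k^a\varphi^2)^{1/2}.
\end{equation}

\emph{The term $Y_1$.} Write $\mu=\mu^\theta(X_k)$, $\mu^*=\mu^*(X_k)$, $w=\mu^*-\mu$ and $F(a)=\E_k^a\delta$. By \eqref{eq:mom1} and \eqref{eq:diff}, for small $\Delta_0$,
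\[
-C\Delta\,\mathrm{Id}\preceq\nabla^2F\preceq-\tfrac12c_r\Delta\,\mathrm{Id}.
\]
Let $F_s(a)$ be the average of $F$ over the ball of radius $s$ about $a$, for $|a|\le1$. It obeys the same Hessian bounds, and the divergence theorem gives $\nabla F_s(\mu)=(n_a/s)\,\E_k[F(\mu+se_k)e_k]$. Averages of $F$ over balls and spheres of radius $s$ differ from its central value by at most $Cs^2\Delta$. Hence
\[
\E_k[\rho^*\delta]=u\big[\E_kF(\mu+se_k)+\nabla F_s(\mu)\cdot w\big]\ge u\big[F(\mu^*)+\tfrac14c_r|w|^2\Delta-Cs^2\Delta\big].
\]
Put $f=\lambda\dd_k(J^*-J^\theta)$. By \eqref{eq:sub}, $F(\mu^*)\ge(v-V)\Delta-\lambda^{-1}\E_k^{\mu^*}f$. By Girsanov's theorem and convexity, the relative entropy of $P_k^{\mu^*}$ with respect to the actual law of $X_{k+1}$ is at most $\frac12G^2(|w|^2+s^2)\Delta$. Using \eqref{eq:dv} and $G^2/(2\lambda)\le c_r/8$, we get
\[
\E_kY_1\le-\tfrac18c_ru|w|^2\Delta+Cs^2\Delta .
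\]

\emph{The term $Y_2$.} We have $\E_kY_2\le\alpha\E_k[(\rho^*-1)^2\delta^2]\le C\alpha(1+|w|^2/s^2)\Delta$. Since $\alpha/s^2=1/C_0$ and $u\ge e^{-\lambda S}$, the part involving $w$ is absorbed by $\E_kY_1$ when $C_0$ is large.

\emph{The term $Y_3$.} First, $\E_ky^2\le C\alpha^2\Delta/s^2\le C\varepsilon\Delta$. Next,
\[
h_i(a)=\E_k^a[(u'-1)q_i'\,\dd_kJ^\theta]+(r(X_k,a)-V)\Delta\,\E_k^a[(u'-1)q_i'],
\]
and $|(u'-1)q_i'|\le Cq_i$. So \eqref{eq:diff} gives $|\nabla h_i|\le Cq_i\Delta$. As $e_k$ has mean zero, $|\E_k[e_kh_i(\mu+se_k)]|\le Csq_i\Delta$. With \eqref{eq:h}, this yields $\E_k[(u'-1)y]\le C\alpha\Delta$.

Thus $\E_kY\le C\varepsilon\Delta$. Enlarge $C_0$ so that $\alpha(e^{\lambda S}+S)\le1$, and sum over $k$ to obtain $\E A_n\le L/\alpha+C\varepsilon T$. The proof of Theorem \ref{thm:regret} now applies, with this inequality in place of Theorem \ref{thm:path}. \qed

\subsection*{Proof of Theorem \ref{thm:temp}}

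Fix $\eta\in(0,1)$ and write $\Lambda=\Lambda(\tau)$. Constants do not depend on $\varepsilon$ or $\Delta$, and $\varepsilon$ is small.

\medskip
\noindent\textbf{Upper bound.} Identify action laws with their means, and set
\[
\lambda=\frac{\kappa_\Delta\Lambda}{(1-\eta)\kappa\varepsilon},\qquad Q(m)=\frac{\kappa_\Delta m^2}{2\lambda},\qquad R(m)=\max\{Q(m),\gamma I(m)\}.
\]
The definition of $\Lambda$ gives $Q\le(1-\eta)(\varepsilon+\gamma I)$. Hence
\begin{equation}\label{eq:sand}
\gamma I\le R\le\gamma I+(1-\eta)\varepsilon .
\end{equation}
Since $I(m)=\sum_{j\ge1}m^{2j}/(2j(2j-1))$, the difference $\gamma I-Q$ is a convex function of $m^2$ that vanishes at zero. Its positive part is convex and nondecreasing in $m^2$. Therefore $R-Q$ is convex in $m$.

Let $R'$ be the right derivative. On $\Pi=\{|m|\le1-\varepsilon^2\}$, let the agent use the regularizer
\[
p(a,m)=\gamma\log2-R(m)-R'(m)(a-m).
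\]
Then $D(m'\|m)=R(m')-R(m)-R'(m)(m'-m)\ge Q(m'-m)$. The total variation distance is $|m'-m|/2$, so Lemma \ref{lem:sdpi} gives Assumption \ref{as:steer}.

Multiply the mean of each dictionary policy by $1-\varepsilon^2$. Since $|p|=O(\varepsilon\log(1/\varepsilon))$, Assumption \ref{as:dict} then holds with $G=3$ and $K=2\varepsilon^{-2}$. Moreover, $\lambda^2G^2\Delta$ is bounded.

We have $|\E_k^a[\dd_kJ_i+r_k\Delta]|\le2\Delta$. So we may assume $-2\le v\le2+\gamma$, and shrinking the means costs at most $2\varepsilon^2$ in rate. Shrinking also increases the entropy. By \eqref{eq:sand}, the modified pair guarantees $v-(1-\eta)\varepsilon-2\varepsilon^2$ for the regularizer $p$. Again by \eqref{eq:sand}, the agent's expected entropy bonus is at least its expected bonus under $p$. Corollary \ref{cor:agn}, with accuracy $\eta\varepsilon/8$, now gives
\[
\Reg(T)\le\big[(1-\eta/2)\varepsilon+2\varepsilon^2\big]T+C\varepsilon^{-6}e^{\lambda S}.
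\]
Thus $T_\varepsilon\le C\varepsilon^{-7}e^{\lambda S}$. Since $\kappa_\Delta\to\kappa$, we get $\limsup\varepsilon\log T_\varepsilon\le S\Lambda/(1-\eta)$.

\medskip
\noindent\textbf{Lower bound.} \emph{Step 1: the instances.} Let $m\in(0,1]$ attain $\Lambda$, and put
\[
c_0=1+\eta+\tau I(m),\qquad s_0=\frac{2c_0}{\sqrt\kappa\,m},\qquad\nu_0=\frac{2c_0}{s_0^2}=\frac{\kappa m^2}{2c_0}.
\]
Fix $0<\nu<\nu_0$. Let $l=S/\varepsilon$ and $M=\lceil e^{\nu l}\rceil$, so that $\log M\le\varepsilon^{-2}$. The function $\chi(y)=\max_{|m'|\le1}[ym'-\tau I(m')]$ is even, nonnegative and $1$-Lipschitz, with $\chi(0)=0$. On $[0,l]$ define
\begin{gather*}
s(z)=s_0\min\{1,z,l-z\},\qquad\varrho(z)=3c_0\min\{1,(z-l+2)^+\},\\
b(z)=1+\eta-\varrho(z)-\chi(\sqrt\kappa\,s(z)),
\end{gather*}
and extend these functions by constants outside $[0,l]$.

The state consists of coordinates $z_1,\dots,z_M$ and observed signs $w_1,\dots,w_M$. The signs are redrawn independently and uniformly at each step. With one scalar Brownian motion $W$, let
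\[
\dd z_i=b(z_i)\,\dd t+s(z_i)w_i\big[\sqrt\kappa\,a\,\dd t+\dd W\big],\qquad z_i(0)=0 .
\]
This has the form \eqref{eq:sde}. The interval $[0,l]$ is invariant, because $s$ vanishes at its ends and $b(0)>0>b(l)$.

In instance $i$ the reward is $\varepsilon\varrho(z_i)$. Let $J_i=\varepsilon z_i$, and let the mean of $\pi_i$ be a maximizer in the definition of $\chi(\sqrt\kappa\,s(z_i)w_i)$. By the choice of $b$, this pair solves \eqref{eq:hjb} in instance $i$ with
\[
v^*=\gamma\log2+(1+\eta)\varepsilon .
\]
The function $\mathcal L^aJ_i$ is $C\varepsilon$-Lipschitz in $z_i$, and $\sqrt\Delta\le\varepsilon$. So the pair guarantees $v=v^*-C\varepsilon^2$. The reward, and the drift and volatility of each $J_i$, are $O(\varepsilon)$, so all these instances are admissible. They have the same dynamics and the same dictionary.

\emph{Step 2: few coordinates can be raised at once.} Run an arbitrary agent with all rewards set to zero. On $[1,l-1]$ we have $\chi(\sqrt\kappa\,s_0)\ge2c_0-\tau I(m)$, and on $[l-1,l]$ we have $\varrho=3c_0$. Hence $b\le-c_0$ on $[1,l]$, and there
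\[
\nu b+\tfrac12\nu^2s^2\le-\nu c_0(1-\nu/\nu_0)=:-2\beta<0 .
\]
Let $\phi_{i,k}=e^{\nu z_i(k\Delta)}$ and $\Psi_k=\sum_i\phi_{i,k}$. Since $b$ and $s$ are bounded and Lipschitz uniformly in $\varepsilon$, It\^o's formula gives
\begin{equation}\label{eq:lyap}
\E_k^a\phi_{i,k+1}\le\phi_{i,k}\Big\{1+\big[\nu b(z_i)+\tfrac12\nu^2s(z_i)^2+\nu\sqrt\kappa\,aw_is(z_i)\big]\Delta+C\Delta^{3/2}\Big\},
\end{equation}
where $z_i$ and $w_i$ are evaluated at time $k\Delta$.

The action may depend on all the current signs, but these signs are independent of the current coordinates. Using $|a_k|=1$ and $\phi_{i,k}\le M$, we therefore have
\[
\E\Big|a_k\sum_iw_is(z_i)\phi_{i,k}\Big|\le s_0\Big(\E\sum_i\phi_{i,k}^2\Big)^{1/2}\le s_0(M\,\E\Psi_k)^{1/2}.
\]
Now sum \eqref{eq:lyap} over $i$. The coordinates lying in $[0,1]$ add at most $CM\Delta$. By Young's inequality,
\[
\E\Psi_{k+1}\le(1-\beta\Delta)\,\E\Psi_k+CM\Delta .
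\]
As $\Psi_0=M$, it follows that $\E\Psi_k\le CM$ for all $k$.

\emph{Step 3: the reward is not found.} Let $k_i$ be the first $k$ with $z_i(k\Delta)>l-2$. By \eqref{eq:lyap}, $\E_k\phi_{i,k+1}\le(1+C\Delta)\phi_{i,k}$. Stopping at $k_i\wedge n$ gives
\[
e^{\nu(l-2)}\,\p(k_i<n)\le1+C\Delta\sum_{k<n}\E\phi_{i,k}.
\]
Summing over $i$, we obtain $\sum_i\p(k_i<n)\le C(1+T)$. So some $i$ has $\p(k_i<n)\le C(1+T)/M$.

In instance $i$, all rewards before step $k_i$ are zero, so this probability is the same in that instance. There the agent's expected regularized reward per unit time is at most $\gamma\log2+3c_0\varepsilon\,\p(k_i<n)$. Therefore
\[
\Reg(T)\ge\varepsilon T\big[1+\eta-C\varepsilon-C(1+T)/M\big].
\]
The requirement $\Reg(T)\le\varepsilon T$ forces $1+T\ge\eta M/(2C)$. Hence $\liminf\varepsilon\log T_\varepsilon\ge\nu S$. Letting $\nu\uparrow\nu_0$, and then $\eta\downarrow0$ in both bounds, completes the proof. \qed

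\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ahlswede, R. and G\'acs, P. (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Annals of Probability} 4.

Blanchet, J., Hao, L. and Xu, R. (2026). Frequency-uniform log-regret reinforcement learning for diffusions. arXiv:2610.36758.

Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. \emph{Machine Learning} 66.

Donsker, M. D. and Varadhan, S. R. S. (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. \emph{Communications on Pure and Applied Mathematics} 28.

Flaxman, A., Kalai, A. and McMahan, H. B. (2005). Online convex optimization in the bandit setting: gradient descent without a gradient. \emph{SODA}.

Hamza, I. and Chen, Z. (2026). Achieving $\epsilon^{-2}$ sample complexity for single-loop actor-critic under minimal assumptions. arXiv:2605.13639.

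He, J., Zhong, H. and Yang, Z. (2024). Sample-efficient learning of infinite-horizon average-reward MDPs with general function approximation. arXiv:2404.12648.

Hernandez, M., Qing, X., Zhou, M. and Zhu, Y. (2026). Continuous-time policy gradient from discrete data: convergence analysis and model-free algorithms. arXiv:2610.28580.

Huang, Y., Jia, Y. and Zhou, X. Y. (2024). Sublinear regret for a class of continuous-time linear--quadratic reinforcement learning problems. arXiv:2407.17226.

Jia, Y. and Ouyang, D. (2026). Convergence and regret of the policy gradient for multi-armed bandits in diffusion environment. arXiv:2607.29593.

Jia, Y., Ouyang, D. and Zhang, Y. (2025). Accuracy of discretely sampled stochastic policies in continuous-time reinforcement learning. arXiv:2503.09981.

Jia, Y. and Zhou, X. Y. (2022a). Policy evaluation and temporal-difference learning in continuous time and space: a martingale approach. \emph{Journal of Machine Learning Research} 23.

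Jia, Y. and Zhou, X. Y. (2022b). Policy gradient and actor--critic learning in continuous time and space: theory and algorithms. \emph{Journal of Machine Learning Research} 23. arXiv:2111.11232.

Kobylanski, M. (2000). Backward stochastic differential equations and partial differential equations with quadratic growth. \emph{Annals of Probability} 28.

Konda, V. R. and Tsitsiklis, J. N. (2003). On actor-critic algorithms. \emph{SIAM Journal on Control and Optimization} 42.

Krishnamurthy, A., Agarwal, A. and Langford, J. (2016). PAC reinforcement learning with rich observations. \emph{NIPS}.

Ma, J., Wang, G., Zhang, J. and Zhou, X. Y. (2026). Learning to solve stochastic controls with unknown drifts and running rewards: theory, algorithms and convergence. arXiv:2609.14972.

Mou, W. (2026). Continuous-time reinforcement learning: ellipticity enables model-free value function approximation. arXiv:2602.06930.

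Orseau, L., Lattimore, T. and Legg, S. (2017). Soft-Bayes: Prod for mixtures of experts with log-loss. \emph{ALT}.

Schapire, R. E. and Warmuth, M. K. (1996). On the worst-case analysis of temporal-difference learning algorithms. \emph{Machine Learning} 22.

Schulman, J., Chen, X. and Abbeel, P. (2017). Equivalence between policy gradients and soft Q-learning. arXiv:1704.06440.

Tang, W. and Zhou, X. Y. (2024). Regret of exploratory policy improvement and q-learning. arXiv:2411.01302.

Todorov, E. (2009). Compositionality of optimal control laws. \emph{NIPS}.

Wang, H., Zariphopoulou, T. and Zhou, X. Y. (2020). Reinforcement learning in continuous time and space: a stochastic control approach. \emph{Journal of Machine Learning Research} 21.

Zorba, D., \v Si\v ska, D. and Szpruch, \L. (2026). Mirror descent actor-critic methods for entropy regularised MDPs in general spaces: stability and convergence. arXiv:2602.10838.

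\endgroup
\end{document}
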